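# The Minimax Time Complexity of Stochastic Optimization with Network Distribution Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that needs $\tau$ time steps to respond to a decision is usually optimized by changing the decision slowly. This costs order $\tau\epsilon^{-2}$ steps to reach an $\epsilon$-stationary point of the steady-state objective. We determine how much of this timescale separation is necessary for the nonlinear network distribution dynamics of Cai, He, Muehlebach, and Dörfler. With symmetric coupling, the minimax number of time steps is
$$\Theta\Big(\epsilon^{-2}\Big(\sqrt\tau+\frac{\tau}{\log(1/\epsilon)}\Big)\Big).$$
With directed coupling, it is $\Theta(\tau\epsilon^{-2})$. At high accuracy, the dependence on $\tau$ is at most logarithmic on expanders and disappears for a single agent. The upper bounds are attained by a distributed algorithm whose input pulses move the entire state distribution toward its next steady state without a model of the local dynamics. The lower bounds hold for all randomized centralized algorithms, even with unbounded inputs and noiseless observations.

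## I. Introduction

A deployed decision often changes the population on which it is evaluated [1], and the change takes time [2]. Cai, He, Muehlebach, and Dörfler [3] model this effect in a network whose agents mix their states with weight $\alpha$ and respond to local decisions with weight $1-\alpha$. The relaxation time is of order $\tau:=1/(1-\alpha)$. Their distributed network-aware decision-response (D-NAD) algorithm optimizes the steady state using derivatives measured along the transient.

The guarantee for D-NAD has two limitations. First, local Jacobian approximation leaves an error floor. Second, the step size must be $O(1/\tau)$ so that the distribution can follow the decisions [3, (A.21)]. Even without the floor and without sampling noise, this analysis cannot certify $\epsilon$-stationarity in fewer than order $\tau\epsilon^{-2}$ steps. The second limitation also affects centralized methods [2]. It raises the question addressed here: *how fast can any algorithm optimize a network that responds slowly?*

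### A. Related Work

Stateful performative prediction deals with slow responses by waiting, updating slowly, or estimating the long-run distribution [4]–[6]. In feedback optimization, timescale separation is the standard sufficient condition for convergence [7], [8]. It can be dropped under dominance or monotonicity conditions [9], [10], or for linear plants with a known dynamic model [11]. These results do not give the optimal time for an unknown nonlinear plant. The deployment lower bound in [12] concerns performative stability under a static distribution map.

Our design draws on several known ideas. Input shaping goes back to [13], [14] and has been used to accelerate the relaxation of a known linear heat equation [15]. The logarithm in our rate reflects the $e^{C/t}$ cost of controlling the heat equation in time $t$ [16]. Chebyshev polynomials accelerate communication in distributed optimization [17], [18], whereas here they also accelerate the physical system. We further use warm-started implicit differentiation [19] and binary-counter amortization [20]. The lower bounds use the chain function and random rotations of [21], [22]. Delaying progress along a chain by means of a graph appears in [17], [18], [23]. In our setting communication is unrestricted, so the dynamics must create the delay.

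### B. Contributions

- We characterize the minimax time $\mathcal T$ for reaching $\epsilon$-stationarity (Theorem 3). To our knowledge, these are the first matching bounds in $\tau$ and $\epsilon$ for this problem.

| Coupling | Order of $\epsilon^2\,\mathcal T$ |
|---|---|
| Doubly stochastic | $\tau$ |
| Symmetric | $\sqrt\tau+\tau/\log(1/\epsilon)$ |
| Symmetric, spectral gap $1/\chi$, small $\epsilon$ | between $\sqrt\chi$ and $\sqrt\chi\log\tau$ |
| Single agent | $1+\tau e^{-\Theta(\sqrt{\log(1/\epsilon)})}$ |

- We construct a distributed algorithm, without an error floor, that attains all these upper bounds. Its main component is a pulse schedule whose tracking gain is independent of $\tau$, for every individual and every admissible nonlinear response (Theorem 1).

- We prove the lower bounds for centralized algorithms that know the network and the costs. In the first two rows of the table, restricting agents to neighbor communication therefore costs only a constant factor in time.

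Section II formulates the problem, Section III presents the algorithm, and Section IV gives the minimax rates. Section V concludes. The appendix contains the proofs.

## II. Preliminaries and Problem Formulation

For a vector with one block per agent, $\|\cdot\|$ is the Euclidean norm and $|\cdot|_\infty$ is the largest block norm. The map $\operatorname{clip}_b$ projects each block onto the ball of radius $b$. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients.

### A. Network Distribution Dynamics

Following [3], the joint state of $N$ agents obeys
$$x_{t+1}=\alpha Ax_t+(1-\alpha)f(x_t,u_t,d),\tag{1}$$
where $f=\operatorname{col}(f_i(x_i,u_i,d_i))$ and $\tau=1/(1-\alpha)\ge2$. We call a realization of the random pair $(x_0,d)$ an *individual*. All individuals receive the same input $u_t$.

**Assumption 1.** We have $A=W\otimes I$ with $W$ nonnegative and doubly stochastic. For all $i$ and $d_i$, $\|\partial_{x_i}f_i\|\le\ell$ and $\|\partial_{u_i}f_i\|\le L$, where $0<\ell<1\le L$. Both Jacobians are $L$-Lipschitz in $(x_i,u_i)$.

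The right side of (1) is then a contraction in both norms, with factor $\rho:=1-(1-\ell)/\tau$. Its fixed point $h(u,d)$ is $Y$-Lipschitz in $u$, where $Y:=L/(1-\ell)$.

### B. Problem Formulation

With $\Phi(u,x)=\sum_i\Phi_i(u_i,x_i)$, the objective is
$$\widetilde\Phi(u):=\mathbb E\big[\Phi(u,h(u,d))\big].\tag{2}$$

**Assumption 2.** Each $\nabla\Phi_i$ is $L$-Lipschitz, $\|\partial_{x_i}\Phi_i\|\le L$, $\mathbb E\|h(0,d)\|<\infty$, and $\widetilde\Phi(0)-\inf\widetilde\Phi\le\Delta$, where $\Delta>0$.

**Assumption 3.** We have $\mathbb E\|x_0-h(0,d)\|^2\le V^2$. For every $u$, the variance of $\nabla_u[\Phi(u,h(u,d))]$ is at most $\sigma^2$.

Compared with [3], we require Kronecker coupling, Lipschitz derivatives in $u$ as well as $x$, and bounded rather than relative variance. On the other hand, we bound $\partial_x\Phi$ only agent by agent. Throughout, the positive constants $K,c,\epsilon_0$ and those in $O,\Omega,\Theta$ depend only on $\ell,L,\Delta$. The values of $K$ and $c$ may change between occurrences, and $\epsilon\le\epsilon_0$.

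At each time step, an algorithm chooses $u_t$ and observes finitely many individuals, either new or previously sampled. For each one it sees $x_t$ and the values and first derivatives of $f_i$ and $\Phi_i$ at the current state and input. In a *distributed* algorithm, agent $i$ sees only its own components and exchanges one message per step with each $j$ such that $W_{ij}+W_{ji}>0$. A message may contain data for all sampled individuals. Agents know the scalar problem parameters and their incident weights, and share a clock and a random seed.

For a class of networks, $\mathcal T$ is the least number of steps after which some randomized algorithm returns $\hat u$ with
$$\mathbb E\|\nabla\widetilde\Phi(\hat u)\|\le\epsilon$$
on every instance. This is the criterion of [22]; the analysis in [3] uses the second moment. The local dimensions and $\sigma$ are arbitrary. To keep logarithmic start-up terms of lower order, we restrict attention to $N+V\le e^{1/\epsilon}$ and $5\tau\le e^{1/\epsilon}$.

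## III. Shaped Network-Aware Decision-Response (S-NAD) Algorithm

At a point $(x,u,d)$, write $C=\partial_xf$, $B=\partial_uf$, $p=\nabla_u\Phi$, and $q=\nabla_x\Phi$. Define
$$H=\alpha A+(1-\alpha)C,\qquad y^\star=(1-\alpha)(I-H^\top)^{-1}q,\qquad g=p+B^\top y^\star.\tag{3}$$
Implicit differentiation gives $\nabla\widetilde\Phi(u)=\mathbb E\,g(h(u,d),u,d)$.

The difficulty is to bring the states close to $h(u,d)$ quickly after each update. A gradient step has size about $\epsilon$, while the linearization of (1) has error $O(\epsilon)$ for excursions as large as $\sqrt\epsilon$. We use this margin to overdrive the input.

### A. S-NAD Algorithm

We call a polynomial $w$ *settling* if

- **(S1)** it is a product of factors $(z^\kappa-\vartheta)/(1-\vartheta)$ with integers $\kappa\ge1$ and $0\le\vartheta<1$, and
- **(S2)** $\|w(\alpha A+(1-\alpha)C)\|\le1/4$ for every matrix $C$ with $\|C\|\le\ell$.

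Fix settling polynomials $w_0,\dots,w_{\bar r}$; explicit choices are given in Appendix C. Let $Q_r:=w_0\cdots w_r$ and $Q_{-1}:=1$, and define
$$S:=2^{\bar r},\qquad \bar m:=\sum_r2^{-r}\deg w_r,\qquad \Lambda:=\prod_r\|w_r\|_1.$$
We require
$$S\bar m\ge\tau,\qquad \epsilon\le(\Lambda S)^{-2}.\tag{4}$$

Each iteration consists of a hold, during which the agents communicate, followed by a pulse.

*Holds.* Let $n_0$ be the least integer with $4^{-n_0}\le(1-\ell)/4$. Set $\theta:=(1+\ell)/2$ and
$$Z_1:=w_0(\alpha A^\top)^{n_0},\qquad Z_2:=(1-\alpha)(I-Z_1)(I-\alpha A^\top)^{-1}.$$
Since $w_0(1)=1$, both matrices are polynomials in $A^\top$ of degree at most $m_{\rm h}:=n_0\deg w_0$. They can be applied in $m_{\rm h}$ communication rounds.

*Pulses.* Iterations are grouped into epochs of $S$ updates. Within an epoch, denote the nominal decisions by $v_0,\dots,v_S$ and their increments by $\delta_k=v_k-v_{k-1}$. Let $2^{\nu(k)}$ be the largest power of two dividing $k$, and let $m_k:=\deg Q_{\nu(k)}$. For $1\le j\le k\le S$, define recursively
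$$\widetilde R_{j,k}:=\begin{cases}z^{m_k},&j=k,\\ z^{m_{\rm h}+m_k}R_{j,k-1},&j<k,\end{cases}\qquad P_{j,k}:=\widetilde R_{j,k}\bmod Q_{\nu(k)},$$
$$R_{j,k}:=\widetilde R_{j,k}-P_{j,k}+P_{j,k}(1)\,Q_{\nu(k)}.\tag{5}$$
The difference $R_{j,k}-\widetilde R_{j,k}$ vanishes at $1$ and has degree at most $m_k$. It can thus be written as $(1-z)\sum_{s<m_k}a_{j,k,s}z^s$. Pulse $k$ applies, in this order, the inputs
$$u=v_k-\sum_{j\le k}a_{j,k,s}\,\delta_j,\qquad s=m_k-1,\dots,0.\tag{6}$$
The coefficients are scalars computed offline, so each agent needs only its own increments.

**Algorithm 1 (S-NAD).** Draw independent batches $\mathcal B_0,\dots,\mathcal B_{J-1}$ of $N_{\rm mb}$ individuals each. Set $v_0=0$ and $y_{-1}=0$. Apply $u=0$ for $\lceil\frac{\tau}{1-\ell}\log\frac{1+V}{\epsilon^2}\rceil$ steps. Then, for $k=0,\dots,J-1$:

1. At the current time $t_k$, apply $v_k$ and read $C,B,p,q$ for each individual in $\mathcal B_k,\dots,\mathcal B_{J-1}$.
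2. Hold $v_k$ for $m_{\rm h}$ steps, starting at $t_k$. For each of these individuals, compute
$$y_k=\operatorname{clip}_Y\big(Z_1y_{k-1}+Z_2(C^\top y_{k-1}+q)\big).\tag{7}$$
For $k=0$, extend the hold and iterate this map $\lceil\log(Y\sqrt N/\epsilon)/\log(1/\theta)\rceil$ times with the same data.
3. Let $\hat g_k$ be the average of $p+B^\top y_k$ over $\mathcal B_k$. Set $v_{k+1}=v_k-\eta\operatorname{clip}_\epsilon(\hat g_k)$.
4. Apply pulse number $1+(k\bmod S)$ of the current epoch.

Return $\hat u=v_k$ for a uniformly random $k\in\{0,\dots,J-1\}$.

### B. Tracking Error and Convergence Analysis

The tracking error of an individual is $e_k:=\|x_{t_k}-h(v_k,d)\|$.

**Theorem 1 (Tracking error).** *Let Assumption 1 and (4) hold. For every individual and every sequence of increments with $|\delta_k|_\infty\le\epsilon$,*
$$\sum_{k=0}^{J-1}e_k^2\le K\Big(Se_0^2+\sum_{k=1}^{J}\|\delta_k\|^2\Big).\tag{8}$$
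*Each agent's input stays within $2\sqrt\epsilon$ of its current nominal decision.*

The gain in (8) does not depend on $\tau$, although an iteration takes only $O(\bar m)$ steps on average. A constant step size is therefore admissible. The rare long pulses prevent the residuals of the frequent short ones from accumulating.

**Theorem 2 (Convergence of S-NAD).** *Let Assumptions 1–3 and (4) hold. Take a sufficiently small constant $\eta\in(0,1]$, $J=\lceil\Delta\epsilon^{-2}\rceil$, and $N_{\rm mb}=1+\lceil\sigma^2\epsilon^{-2}\rceil$. Then $\mathbb E\|\nabla\widetilde\Phi(\hat u)\|\le K\epsilon$, and the number of time steps is*
$$O\Big(\bar m\,\epsilon^{-2}+(\tau+\bar m)\log\frac{N+V}{\epsilon}\Big).\tag{9}$$

The algorithm uses $O(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ individuals. This is the number of samples that stochastic gradient descent uses on a static problem.

## IV. Minimax Time Complexity

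**Theorem 3 (Minimax rates).** *Under Assumptions 1–3, the following hold.*

*(a) For doubly stochastic $W$, $\;\mathcal T=\Theta(\tau\epsilon^{-2})$.*

*(b) For symmetric $W$,*
$$\mathcal T=\Theta\Big(\epsilon^{-2}\Big(\sqrt\tau+\frac{\tau}{\log(1/\epsilon)}\Big)\Big).$$

*(c) Consider symmetric $W$ whose eigenvalues other than $1$ have modulus at most $1-1/\chi$, where $2\le\chi\le\tau/8$. If $\log(1/\epsilon)\ge K\sqrt\chi\log^2\tau$, then*
$$c\sqrt\chi\le\epsilon^2\mathcal T\le K\sqrt\chi\log\tau.$$

*(d) For $N=1$,*
$$c\big(1+\tau e^{-K\sqrt{\log(1/\epsilon)}}\big)\le\epsilon^2\mathcal T\le K\big(1+\tau e^{-c\sqrt{\log(1/\epsilon)}}\big).$$

*S-NAD attains the upper bounds. The lower bounds hold with $\sigma=V=0$ for centralized algorithms that know $W$ and $\Phi$.*

Directed coupling can act as a pure delay, which no input can shorten. Symmetric coupling is diffusive: overdriving by a factor $\Lambda$ gains a factor of order $\log\Lambda$, until the speed of one edge per step becomes binding. For a single agent, the relaxation time drops out of the rate once $\log(1/\epsilon)$ is of order $\log^2\tau$, and not earlier.

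The D-NAD algorithm draws new samples at every iteration, and its analysis assumes that $\Phi$ is Lipschitz in the joint state. The same rates hold in that setting.

**Theorem 4 (One observation per individual).** *Suppose in addition that $\|\nabla_x\Phi\|\le L$ and that each individual can be observed only once. Then the bounds (a)–(d) remain valid, with $\Phi$ accessed through the observations. The upper bounds are again attained by a distributed algorithm.*

## V. Conclusion

We determined how the time needed to optimize network distribution dynamics depends on the relaxation time. Full timescale separation is unavoidable for directed coupling. Symmetry reduces its cost by a factor of order $\min\{\sqrt\tau,\log(1/\epsilon)\}$, and no algorithm gains more in the worst case.

These are worst-case results in which time, rather than sampling or bandwidth, is the resource. The hard instances have large local dimension, the pulses use the exact value of $\alpha$, and the constants are not optimized. Open questions include i) the optimal dependence on $1-\ell$, ii) the factor $\log\tau$ in Theorem 3(c), and iii) robustness to uncertainty in $\alpha$.

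## References

[1] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," ICML, 2020.

[2] Z. He, S. Bolognani, F. Dörfler, and M. Muehlebach, "Decision-dependent stochastic optimization: The role of distribution dynamics," arXiv:2503.07324.

[3] Y. Cai, Z. He, M. Muehlebach, and F. Dörfler, "Stochastic optimization with network distribution dynamics via local Jacobian approximation," arXiv preprint, Nov. 2026.

[4] G. Brown, S. Hod, and I. Kalemaj, "Performative prediction in a stateful world," AISTATS, 2022.

[5] M. Ray, D. Drusvyatskiy, M. Fazel, and L. J. Ratliff, "Decision-dependent risk minimization in geometrically decaying dynamic environments," arXiv:2204.08281.

[6] Z. Izzo, J. Zou, and L. Ying, "How to learn when data gradually reacts to your model," AISTATS, 2022.

[7] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Autom. Control*, vol. 66, 2021.

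[8] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, "Timescale separation through the lens of operator theory," arXiv:2608.02443.

[9] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," arXiv:2412.10964.

[10] M. Bianchi and F. Dörfler, "Online feedback optimization for monotone systems without timescale separation," arXiv:2506.16564.

[11] N. Yousefi and J. W. Simpson-Porco, "Removing time-scale separation in feedback-based optimization via estimators," arXiv:2511.03903.

[12] G. Farina and J. C. Perdomo, "Stabilizing performative feedback loops with minimal model deployments," arXiv:2609.14065.

[13] O. J. M. Smith, "Posicast control of damped oscillatory systems," *Proc. IRE*, vol. 45, 1957.

[14] N. C. Singer and W. P. Seering, "Preshaping command inputs to reduce system vibration," *J. Dyn. Syst. Meas. Control*, vol. 112, 1990.

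[15] B. Pottier et al., "Accelerating the heat diffusion: Fast thermal relaxation of a microcantilever," arXiv:2206.01796.

[16] L. Miller, "Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time," *J. Differential Equations*, vol. 204, 2004.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[18] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," ICML, 2021.

[19] M. Arbel and J. Mairal, "Amortized implicit differentiation for stochastic bilevel optimization," ICLR, 2022.

[20] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[21] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

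[22] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365.

[23] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," NeurIPS, 2018.

## Appendix

### A. Proof of Theorem 1

A *probability polynomial* has nonnegative coefficients that sum to one. Let $r(j,k):=\max_{j\le l\le k}\nu(l)$. The next lemma shows that the repeated divisions in (5) never amplify a residual.

**Lemma 5.** *We have $R_{j,k}=Q_{r(j,k)}\pi_{j,k}$ for a probability polynomial $\pi_{j,k}$.*

*Proof.* By induction on $k$, $\widetilde R_{j,k}=Q_{r'}\pi$ for a probability polynomial $\pi$. Here $r'=-1$ if $j=k$, and $r'=r(j,k-1)$ otherwise. If $r'\ge\nu(k)$, then $P_{j,k}=0$ and the claim follows.

Otherwise, let $w=Q_{\nu(k)}/Q_{r'}$. For $|z|\ge1$,
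$$\frac{1-\vartheta}{z^\kappa-\vartheta}=(1-\vartheta)\sum_{s\ge0}\vartheta^sz^{-\kappa(s+1)}.$$
By (S1), it follows that $\pi/w=\sum_sb_sz^s$, where $b_s\ge0$, $\sum_sb_s=1$, and only finitely many positive powers occur. Define the probability polynomial $\pi^+:=\sum_sb_sz^{\max\{s,0\}}$.

The function $\pi^+-\pi/w$ is bounded at infinity. Hence the polynomial
$$Q_{\nu(k)}\pi^+-\widetilde R_{j,k}=Q_{\nu(k)}(\pi^+-\pi/w)$$
has degree at most $m_k$. Consequently, $Q_{\nu(k)}\pi^+-R_{j,k}$ has degree at most $m_k$, is divisible by $Q_{\nu(k)}$, and vanishes at $1$. It is therefore zero. ∎

The integers $j,\dots,k$ include a multiple of $2^{\lfloor\log_2(k-j+1)\rfloor}$. Since $\|H\|\le1$, Lemma 5 and (S2) give
$$\|R_{j,k}(H)\|\le4^{-r(j,k)-1}\le(k-j+1)^{-2}.\tag{A.1}$$
Each $a_{j,k,s}$ is a partial sum of the coefficients of $R_{j,k}-\widetilde R_{j,k}$. Lemma 5 thus yields $|a_{j,k,s}|\le2\Lambda$. By (4), the inputs (6) satisfy $|u-v_k|_\infty\le2\Lambda S\epsilon\le2\sqrt\epsilon$.

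*Linear response.* Fix an individual and an epoch, use indices local to the epoch, and omit $d$. Pad an incomplete epoch with zero increments. Evaluate $H$ and $B$ at $(h(v_0),v_0)$, and let $G:=(1-\alpha)(I-H)^{-1}B$. Its induced norm is at most $Y$ for both vector norms. Define
$$\xi_{t_0}=0,\qquad \xi_{t+1}=H\xi_t+(1-\alpha)B(u_t-v_0).$$
We can write $u_t-v_0=\sum_j\varphi_j(t)\delta_j$ with scalars $|\varphi_j(t)|\le3\Lambda$. By induction, $\xi_t=\sum_j(I-R^t_j(H))G\delta_j$, where
$$R_j^{t_0}=1,\qquad R_j^{t+1}=zR_j^t+(1-z)(1-\varphi_j(t)).$$
Before pulse $j$, we have $\varphi_j=0$ and $R_j^t=1$. A later hold multiplies $R_j^t$ by $z^{m_{\rm h}}$. Pulse $k\ge j$ multiplies it by $z^{m_k}$ and adds $(1-z)\sum_sa_{j,k,s}z^s$. Hence $R_j^{t_k}=R_{j,k}$, and
$$\xi_{t_k}-G(v_k-v_0)=-\sum_{j\le k}R_{j,k}(H)G\delta_j.\tag{A.2}$$

*Nonlinear remainder.* Let $\mathcal D:=\sum_{j=1}^S\|\delta_j\|^2$. Throughout the epoch,
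$$|u_t-v_0|_\infty\le3\Lambda S\epsilon,\qquad\|u_t-v_0\|\le3\Lambda\sqrt{S\mathcal D}.$$
The same bounds, multiplied by $Y$, hold for $\xi_t$. Because $f$ acts blockwise, its first-order Taylor remainder at displacement $(\xi,u-v_0)$ has norm at most
$$K\big(|\xi|_\infty+|u-v_0|_\infty\big)\big(\|\xi\|+\|u-v_0\|\big).$$
At both $(\xi_t,u_t-v_0)$ and $(G(v_k-v_0),v_k-v_0)$, this is at most $K\Lambda^2S^{3/2}\epsilon\sqrt{\mathcal D}\le K\sqrt{\mathcal D/S}$.

The remainder enters (1) with weight $1-\alpha$, and $(1-\alpha)/(1-\rho)=1/(1-\ell)$. Contraction therefore gives
$$\|x_t-h(v_0)-\xi_t\|\le\rho^{t-t_0}e_0+K\sqrt{\mathcal D/S},$$
$$\|h(v_k)-h(v_0)-G(v_k-v_0)\|\le K\sqrt{\mathcal D/S}.$$
Combining these bounds with (A.2), we obtain
$$e_k\le\rho^{t_k-t_0}e_0+K\sqrt{\mathcal D/S}+Y\sum_{j\le k}\|R_{j,k}(H)\|\,\|\delta_j\|.\tag{A.3}$$
By (A.1) and Young's convolution inequality,
$$\sum_{k=0}^{S-1}e_k^2\le K(Se_0^2+\mathcal D).\tag{A.4}$$

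*Summation over epochs.* At the end of an epoch, $r(j,S)=\bar r$ for all $j$, so $\|R_{j,S}(H)\|\le S^{-2}$. Moreover, $t_S-t_0\ge\sum_km_k=S\bar m\ge\tau$. Thus (A.3) gives
$$\sqrt S\,e_S\le e^{-(1-\ell)}\sqrt S\,e_0+K\sqrt{\mathcal D}.$$
Applying Young's inequality to this recursion bounds the sum of $Se_0^2$ over all epochs by the right side of (8). Summing (A.4) completes the proof. ∎

### B. Proof of Theorem 2

*Regularity.* The matrix $H^\top$ has induced norm at most $\rho$ for both vector norms. Hence $|y^\star|_\infty\le Y$. At two points $(x,u)$ with the same $d$,
$$y_1^\star-y_2^\star=(1-\alpha)(I-H_1^\top)^{-1}\big[q_1-q_2+(C_1-C_2)^\top y_2^\star\big].$$
Since $C$ is block diagonal and $|y_2^\star|_\infty\le Y$, the maps $y^\star$ and $g$ are $K$-Lipschitz in $(x,u)$. This justifies differentiating under the expectation in (2) and shows that $\widetilde\Phi$ is $K$-smooth.

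*Adjoint error.* By (3), $y^\star=(1-\alpha)(I-\alpha A^\top)^{-1}(C^\top y^\star+q)$. Thus $y^\star$ is a fixed point of (7). Property (S2) with $C=0$ gives $\|Z_1\|\le(1-\ell)/4$, and $\|Z_2\|\le1+\|Z_1\|$. It follows that
$$\|Z_1+Z_2C^\top\|\le\theta.\tag{A.5}$$
Define $y_k$ by (7) for every individual, sampled or not. Let $y_k^\star$ be the value of $y^\star$ at $(x_{t_k},v_k,d)$. Clipping is nonexpansive, so $\|y_0-y_0^\star\|\le\epsilon$ and
$$\|y_k-y_k^\star\|\le\theta\|y_{k-1}-y_{k-1}^\star\|+K(e_k+e_{k-1}+\|\delta_k\|).$$
Let $b_k:=\|p+B^\top y_k-g(h(v_k,d),v_k,d)\|$. Then $b_k\le K(e_k+\|y_k-y_k^\star\|)$, and Theorem 1 gives, for every individual,
$$\sum_{k<J}b_k^2\le K\Big(\epsilon^2+Se_0^2+\sum_{k\le J}\|\delta_k\|^2\Big).\tag{A.6}$$

*Sampling error.* The quantity $b_k$ depends only on the individual and on $v_0,\dots,v_k$. These decisions are independent of $\mathcal B_k$. Hence $\mathbb Eb_k^2$ is the same for a member of $\mathcal B_k$ as for one extra individual drawn independently of the entire run. We apply (A.6) to that extra individual.

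The initial wait ensures $S\,\mathbb Ee_0^2\le S\epsilon^4\le\epsilon^2$. The batch average of $g(h(v_k,d),v_k,d)$ has conditional mean $\nabla\widetilde\Phi(v_k)$ and variance at most $\epsilon^2$. Therefore $\mathcal E_k:=\hat g_k-\nabla\widetilde\Phi(v_k)$ satisfies
$$\sum_{k<J}\mathbb E\|\mathcal E_k\|^2\le K\Big(J\epsilon^2+\sum_{k\le J}\mathbb E\|\delta_k\|^2\Big).\tag{A.7}$$

*Descent.* Let
$$\mathcal G_k:=\langle\hat g_k,\operatorname{clip}_\epsilon\hat g_k\rangle=\sum_i\min\{\|\hat g_{i,k}\|^2,\ \epsilon\|\hat g_{i,k}\|\}.$$
Then $\|\delta_{k+1}\|^2\le\eta^2\mathcal G_k$. Smoothness gives
$$\widetilde\Phi(v_{k+1})\le\widetilde\Phi(v_k)-\eta\big(\tfrac12-K\eta\big)\mathcal G_k+\tfrac\eta2\|\mathcal E_k\|^2.$$
Summing and using (A.7), we obtain
$$\big(\tfrac12-K\eta-K\eta^2\big)\sum_{k<J}\mathbb E\mathcal G_k\le\Delta/\eta+KJ\epsilon^2.$$
For a small constant $\eta$, the averages of $\mathbb E\mathcal G_k$ and $\mathbb E\|\mathcal E_k\|^2$ are thus at most $K\epsilon^2$. Separating clipped from unclipped blocks gives $\|\hat g_k\|\le\sqrt{\mathcal G_k}+\mathcal G_k/\epsilon$. Jensen's inequality now yields $\mathbb E\|\nabla\widetilde\Phi(\hat u)\|\le K\epsilon$.

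*Running time.* At most $J/2^r$ of the first $J$ pulses involve $w_r$, so the pulses take at most $J\bar m$ steps. Each ordinary hold takes at most $n_0\bar m$ steps. The initial wait and the first hold account for the second term in (9). ∎

### C. Proof of Theorem 3: Upper Bounds

Let $\mathsf T_n$ and $\mathsf U_n$ be the Chebyshev polynomials of the first and second kind. The following lemma accommodates local Jacobians that are nonsymmetric and do not commute with $A$.

**Lemma 6.** *(i) If $X$ is real symmetric with $\|X\|\le1$, then $\|\mathsf T_n(X+E)\|\le\mathsf T_n(1+\|E\|)$ for every complex matrix $E$.*

*(ii) For $0<a\le b<1$ and integers $n,\kappa\ge1$,*
$$\frac{\mathsf T_n((b/a)^\kappa)}{\mathsf T_n(a^{-\kappa})}\le2\exp\Big(-\frac{n\sqrt\kappa\,\log(1/b)}{\sqrt{2\log(1/a)}}\Big).$$

*(iii) The polynomial $\mathsf T_n((z/a)^\kappa)/\mathsf T_n(a^{-\kappa})$ satisfies (S1) and has coefficient norm at most $e^n$.*

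*Proof.* (i) Variation of constants in the three-term recurrence gives
$$\mathsf T_n(X+E)=\mathsf T_n(X)+\mathsf U_{n-1}(X)E+2\sum_{j=1}^{n-1}\mathsf U_{n-1-j}(X)\,E\,\mathsf T_j(X+E).$$
We have $\|\mathsf T_n(X)\|\le\mathsf T_n(1)$ and $\|\mathsf U_j(X)\|\le\mathsf U_j(1)$. The claim follows by induction, comparing with the same identity for the scalars $1$ and $\|E\|$.

(ii) Use $\mathsf T_n(\cosh s)=\cosh ns$ and
$$\frac{d}{ds}\operatorname{arccosh}e^s=(1-e^{-2s})^{-1/2}\ge(2s)^{-1/2}$$
on the interval $[\kappa\log(b/a),\kappa\log(1/a)]$.

(iii) The nonzero roots of $\mathsf T_n$ form pairs $\pm\vartheta_j$ with $0<\vartheta_j<1$, which gives (S1). The coefficient norm is at most
$$\prod_j\frac{1+\vartheta_j^2}{1-\vartheta_j^2}=|\mathsf T_n(\mathrm i)|\le(1+\sqrt2)^n.\qquad∎$$

In each case we now construct settling polynomials that satisfy (4). We then apply Theorem 2 with $\epsilon/K$ in place of $\epsilon$, which preserves (4). The second term in (9) is $O((\tau+\bar m)/\epsilon)$ and is dominated by each claimed bound.

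*Case (a).* Take $\bar r=0$ and $w_0=z^{\lceil2\tau/(1-\ell)\rceil}$. Then $\|w_0(H)\|\le e^{-2}$, $\Lambda=S=1$, and $\tau\le\bar m\le K\tau$.

*Case (b).* For an integer $1\le n\le\sqrt\tau$, set
$$\kappa=\Big\lceil\frac{25\tau}{(1-\ell)^2n^2}\Big\rceil,\qquad w^{[n]}(z)=\frac{\mathsf T_n((z/\alpha)^\kappa)}{\mathsf T_n(\alpha^{-\kappa})}.$$
Expanding the power gives $(H/\alpha)^\kappa=A^\kappa+E$ with $\|E\|\le(\rho/\alpha)^\kappa-1$. Also, $\log(1/\rho)\ge(1-\ell)/\tau$ and $\log(1/\alpha)\le2/\tau$. Lemma 6 yields $\|w^{[n]}(H)\|\le2e^{-5/2}<1/4$. Thus $w^{[n]}$ is settling, and its degree lies between $\tau/n$ and $K\tau/n$.

Now choose
$$n=\big\lfloor\min\{\sqrt\tau,\tfrac1{10}\log(1/\epsilon)\}\big\rfloor,\qquad\bar r=\lceil\log_2n\rceil,\qquad w_r=w^{[\lceil(2/3)^rn\rceil]}.$$
Then $\tau/n\le\bar m\le K(\tau/n)\sum_r(3/4)^r$, and $S\ge n$. Further, $\Lambda\le e^{3n+\bar r+1}\le e^{4n}$ and $S\le2n\le e^n$. Hence (4) holds, and $\bar m=O(\sqrt\tau+\tau/\log(1/\epsilon))$.

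*Case (c).* Let $\beta=\alpha(1-1/\chi)$, $n=\lceil15\sqrt\chi\log\tau\rceil$, and
$$b(z)=\tau(z-\alpha)\,\frac{\mathsf T_n(z/\beta)}{\mathsf T_n(1/\beta)}.$$
The spectrum of $\alpha A$ lies in $\{\alpha\}\cup[-\beta,\beta]$, and $\alpha-\beta\ge4/\tau$. The boundaries of the $(\theta/\tau)$-neighborhoods of these two sets are disjoint. Since $\|H-\alpha A\|\le\ell/\tau$, they enclose the spectrum of $H$, and on them $\|(zI-H)^{-1}\|\le\tau/(\theta-\ell)$.

On the circle around $\alpha$, every root $\vartheta$ of $\mathsf T_n(\cdot/\beta)$ satisfies $|z-\vartheta|\le1-\vartheta$. Hence $|b(z)|\le\theta$ there.

The other contour has length at most $2\pi$. We have $\beta+\theta/\tau\le1-1/(2\chi)$ and $\log(1/\beta)\le3/\chi$. Lemma 6, with part (i) applied to scalars, gives $|b(z)|\le4\tau e^{-n/(5\sqrt\chi)}\le1/\tau$ on this contour.

By Cauchy's formula,
$$\|b(H)^s\|\le\frac{\theta^{s+1}+\tau^{1-s}}{\theta-\ell}\le\frac14$$
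for an integer $s$ depending only on $\ell$. Take $w_r=b^s$ for all $r$, and $\bar r=\lceil\log_2\tau\rceil$. Then $\bar m=O(\sqrt\chi\log\tau)$ and $\log(\Lambda S)=O(\sqrt\chi\log^2\tau)$, so (4) holds.

*Case (d).* Here $A=I$. Since $\rho=(1-\ell)\alpha+\ell$, convexity gives
$$\|H^\kappa-\alpha^\kappa I\|\le\rho^\kappa-\alpha^\kappa\le\ell(1-\alpha^\kappa).$$
Let $s$ be the least integer with $\ell^s\le1/4$. For all $r$, take
$$w_r=\Big(\frac{z^\kappa-\alpha^\kappa}{1-\alpha^\kappa}\Big)^s,\qquad\kappa=\lceil\tau/S\rceil.$$
These polynomials are settling. Because $1-\alpha^\kappa\ge1/(2S)$, we have $\|w_r\|_1\le(4S)^s$ and $\log(\Lambda S)\le K(\bar r+1)^2$. Thus (4) holds with $\bar r=\lfloor c\sqrt{\log(1/\epsilon)}\rfloor$, and $\bar m\le2s(1+\tau/S)$. ∎

### D. Proof of Theorem 3: Lower Bounds

We use the chain function of [21],
$$F_M(z)=-\Psi(1)\Xi(z_1)+\sum_{l=2}^M\big[\Psi(-z_{l-1})\Xi(-z_l)-\Psi(z_{l-1})\Xi(z_l)\big].$$
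Here $\Xi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$, while $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. The first two properties below are from [22, Lemma 2]. The third is immediate from the formula.

- **(F1)** $F_M(0)-\inf F_M\le12M$, $\nabla F_M$ is $152$-Lipschitz, and $\|\nabla F_M\|\le23\sqrt M$.
- **(F2)** If $|z_M|<1$, then some $l$ satisfies $|z_l|\le1$ and $|\partial_lF_M(z)|>1$.
- **(F3)** If $|z_l|<1/2$ for all $l\ge\iota$, then $F_M$ agrees near $z$ with $F_\iota$ applied to the first $\iota$ coordinates.

We place this function behind a slow linear channel. Give each agent $n_{\rm c}$ *cells*. Choose a nonnegative $n_{\rm c}\times n_{\rm c}$ matrix $C_0$ with $\|C_0\|\le\ell/2$. Choose a set $\mathcal I$ of $D$ input cells and a set $\mathcal O$ of $D$ output cells, each containing at most one cell per agent. The impulse response is
$$\Gamma(s):=(1-\alpha)\big(\alpha W\otimes I+(1-\alpha)I\otimes C_0\big)^s\ge0.$$
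Let $c_0=2^{-9}$. The channel has *gain* $\phi\in(0,1]$ and *delay* $m\ge1$ if the following hold for all $i\in\mathcal I$ and $j\in\mathcal O$.

- **(C1)** $\sum_{s\ge0}\Gamma_{ji}(s)=\phi_j\psi_i$, where $\phi_j\ge\phi$, $\sum_i\psi_i=1$, and $c_0\le D\psi_i\le1/c_0$.
- **(C2)** $\sum_{s\le m-2}\sum_{i\in\mathcal I}\Gamma_{ji}(s)\le\phi_j\epsilon^3/D$.

**Lemma 7.** *Suppose that a network in the class admits a channel with gain $\phi$ and delay $m$. For a sufficiently small constant $c$, if $M:=\lfloor c\phi^2\epsilon^{-2}\rfloor\ge2$, then $\mathcal T>m(M-1)$.*

*Proof. Construction.* Set
$$\gamma=\frac{c_0\phi^2}{152},\qquad\lambda=\frac{8\epsilon}{\gamma\sqrt D},\qquad\bar R=D\epsilon^{-2}.$$
Let $U\in\mathbb R^{n\times M}$ have orthonormal columns $U_l$. Define
$$\operatorname{sat}(v)=\bar R\,\varsigma(\|v\|/\bar R)\,v/\|v\|,$$
where $\varsigma$ is a fixed smooth, concave, nondecreasing function that is the identity on $[0,1]$, is at most $2$, and is eventually constant. Then $\operatorname{sat}$ is the identity on the ball of radius $\bar R$ and is bounded by $2\bar R$. Its Jacobian has norm at most $1$ and is $O(1/\bar R)$-Lipschitz. Let $\operatorname{hub}\ge0$ be the Huber function with $\operatorname{hub}(0)=0$ whose gradient is half the projection onto that ball.

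Each cell $j$ holds a vector $\bar x_j\in\mathbb R^n$. Each agent also has a scalar state $\zeta_i$ and an input $u_i\in\mathbb R^n$. All states start at zero, and there is no randomness. We index an input or output cell and its owner by the same letter. The local maps are as follows.

- On the cells, $f_i$ applies $C_0\otimes I$ and adds $\lambda\operatorname{sat}(u_i/\lambda)$ to the agent's input cell, if it has one.
- The scalar component of $f_j$ is zero unless the agent owns an output cell. In that case it is
$$\gamma\lambda^2\Big[F_M\Big(\frac{U^\top\bar x_j}{\lambda\phi_j}\Big)-F_M(0)\Big].\tag{A.8}$$
- The cost is $\Phi_i=\zeta_i$, plus $\gamma\lambda^2D\psi_i\operatorname{hub}(u_i/\lambda)$ if the agent owns an input cell. It does not depend on $U$.

By (C1), the steady state of output cell $j$ is $\lambda\phi_j\bar y$, where $\bar y:=\sum_{i\in\mathcal I}\psi_i\operatorname{sat}(u_i/\lambda)$. Since $W$ is doubly stochastic, the steady-state sum of the $\zeta_i$ equals the sum of the terms (A.8). Hence
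$$\widetilde\Phi(u)=\gamma\lambda^2D\Big[F_M(U^\top\bar y)-F_M(0)+\sum_{i\in\mathcal I}\psi_i\operatorname{hub}(u_i/\lambda)\Big].\tag{A.9}$$

*Admissibility.* By (F1), the gradient of (A.8) has norm at most $184\sqrt{c/D}$ and Lipschitz constant at most $152\gamma/\phi^2\le1$. For small $c$, this gives $\|\partial_{x_i}f_i\|\le\ell$. The input Jacobian has norm at most $1$ and Lipschitz constant $O(1/(\lambda\bar R))=O(\epsilon)$. The costs are $1$-smooth and $1$-Lipschitz in the local state. The initial gap is at most $12\gamma\lambda^2DM=768\epsilon^2M/\gamma\le\Delta$ for small $c$. Thus Assumptions 1–3 hold with $\sigma=V=0$.

*Large gradients.* We claim that
$$|\langle U_M,\bar y\rangle|<1\quad\Longrightarrow\quad\|\nabla\widetilde\Phi(u)\|\ge4\epsilon.\tag{A.10}$$
Let $\bar g=U\nabla F_M(U^\top\bar y)$. For $i\in\mathcal I$, we have $\nabla_{u_i}\widetilde\Phi=\gamma\lambda D\psi_ig_i$, where
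$$g_i=\nabla\operatorname{sat}(u_i/\lambda)^\top\bar g+\nabla\operatorname{hub}(u_i/\lambda).$$
The Cauchy–Schwarz inequality gives $\|\nabla\widetilde\Phi\|\ge8\epsilon\sum_i\psi_i\|g_i\|$.

If some $\|u_i/\lambda\|>\bar R$, then $\psi_i\|g_i\|\ge(c_0/D)(\bar R/2-23\sqrt M)\ge1/2$. Otherwise, $\sum_i\psi_ig_i=\bar g+\bar y/2$. By (F2), this vector has a component of modulus at least $1/2$ along some $U_l$. This proves (A.10).

*Slow progress.* Consider an algorithm that runs at times $0\le t<T\le m(M-1)$. Draw $U$ uniformly at random, and let $\iota(t)=\lfloor t/m\rfloor+1\le M-1$. In a *modified run*, replace $F_M$ at time $t$ by $F_{\iota(t)}$, both in the dynamics and in the observations.

In this run, $u_t$ depends only on the seed and on $U_1,\dots,U_{\iota(t)}$. The output depends only on the seed and on $U_1,\dots,U_{M-1}$. Given an initial set of columns, each later column is uniform on the unit sphere of a subspace of dimension at least $n-M$. By Chebyshev's inequality, each of the conditions
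$$|\langle U_l,\operatorname{sat}(u_{i,t}/\lambda)\rangle|\le\tfrac14\quad(l>\iota(t)),\qquad|\langle U_M,\operatorname{sat}(\hat u_i/\lambda)\rangle|\le\tfrac14\tag{A.11}$$
fails with probability at most $64\bar R^2/(n-M)$. For sufficiently large $n$, they all hold simultaneously with probability at least $1/2$.

Assume this event, and fix $t$, $j\in\mathcal O$, and $l\ge\iota(t)$. We have
$$\bar x_{j,t}=\lambda\sum_{s=0}^{t-1}\sum_{i\in\mathcal I}\Gamma_{ji}(s)\operatorname{sat}(u_{i,t-1-s}/\lambda).$$
For $s\ge m-1$, we have $\iota(t-1-s)<l$, so (A.11) applies. For the remaining terms, we use (C2). Together with (C1), this gives
$$\frac{|\langle U_l,\bar x_{j,t}\rangle|}{\lambda\phi_j}\le\frac14+\frac{2\bar R\epsilon^3}{D}=\frac14+2\epsilon<\frac12.$$
By (F3) and induction on $t$, the true run coincides with the modified run. Its output has gradient norm at least $4\epsilon$, by (A.10) and (A.11). Averaging over $U$ shows that some fixed $U$ has $\mathbb E\|\nabla\widetilde\Phi(\hat u)\|\ge2\epsilon$. ∎

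It remains to construct the channels.

*Case (d).* Take $N=D=1$, and let $C_0$ be $\ell/2$ times the lower shift matrix. The first cell is the input and the last is the output. The corresponding entry of $\Gamma(s)$ is
$$\tau^{-n_{\rm c}}(\ell/2)^{n_{\rm c}-1}\binom{s}{n_{\rm c}-1}\alpha^{s-n_{\rm c}+1}.$$
Its sum over all $s$ is $\phi=(\ell/2)^{n_{\rm c}-1}$. Its sum over $s\le m-2$ is at most $\phi((m-1)/\tau)^{n_{\rm c}}$. Thus $m=\lceil\tau\epsilon^{3/n_{\rm c}}\rceil$ is a valid delay.

With $n_{\rm c}=\lceil\sqrt{\log(1/\epsilon)}\rceil$, Lemma 7 gives $\epsilon^2\mathcal T\ge c\tau e^{-K\sqrt{\log(1/\epsilon)}}$. With $n_{\rm c}=1$, it gives $\epsilon^2\mathcal T\ge c$. The latter instance belongs to all four classes, so it also settles the cases of bounded $\tau$ or $\chi$.

In the remaining cases, take $n_{\rm c}=1$, $C_0=0$, $N=3D$, $\mathcal I=\{1,\dots,D\}$, and $\mathcal O=\{2D+1,\dots,3D\}$.

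*Case (a).* Let $W$ be the cyclic shift $i\mapsto i+1$, and let $D=\lceil\tau\rceil$. For $j>i$,
$$\sum_s\Gamma_{ji}(s)=\frac{(1-\alpha)\alpha^{j-i}}{1-\alpha^N}.$$
Since $N\le4.5\tau$ and $\alpha^\tau\ge1/4$, we have $\alpha^N\ge c_0$. Hence (C1) holds with $\phi=c_0$. For $m=D$, the sum in (C2) is zero. Lemma 7 gives $\mathcal T=\Omega(\tau\epsilon^{-2})$.

*Cases (b) and (c).* Let $\mathcal L$ be the Laplacian of the path on $N$ nodes. Take $W=I-\mu\mathcal L$, where
$$\frac{18D^2}{\tau-1}\le\mu\le\frac14.\tag{A.12}$$
Then $\sum_s\Gamma(s)=(I+\bar\mu\mathcal L)^{-1}$ with $\bar\mu=(\tau-1)\mu\ge2N^2$. Column $i$ of this matrix is a probability vector $b$ that solves $(I+\bar\mu\mathcal L)b=\mathbf e_i$.

Summing the first $j$ equations gives $\bar\mu|b_j-b_{j+1}|\le1$. All entries of $b$ therefore lie in $[\frac1{2N},\frac3{2N}]$. The equations with index greater than $i$ determine $b_i,\dots,b_N$ from $b_N$ through a recursion that does not depend on $i$. The block indexed by $\mathcal O\times\mathcal I$ thus has rank one, and (C1) holds with $\phi=1/6$.

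Let $D_1=\lfloor\sqrt{(\tau-1)/72}\rfloor$. For $\mu=1/4$ and $1\le D\le D_1$, condition (A.12) holds, and the sum in (C2) is zero for $m=D$. Taking $D=D_1$ gives $\mathcal T=\Omega(\sqrt\tau\,\epsilon^{-2})$ in case (b).

For $\mu=1/4$, the eigenvalues of $W$ are $\cos^2(\pi l/2N)$ with $0\le l<N$. Those other than $1$ lie in $[0,1-N^{-2}]$. Taking $D=\min\{D_1,\lfloor\sqrt\chi/3\rfloor\}$ proves the lower bound in (c).

Finally, let $D=\lceil6\log(1/\epsilon)\rceil$. If $D>D_1$, then $\tau/\log(1/\epsilon)=O(\sqrt\tau)$, and (b) is already proved. Otherwise, take
$$\mu=\frac{18D^2}{\tau-1},\qquad m=\Big\lceil\frac{\tau-1}{36e^2D}\Big\rceil.$$
The random walk with transition matrix $W$ moves with probability at most $2\mu$ per step. It needs at least $D$ moves to travel from $\mathcal O$ to $\mathcal I$. For $s<m$, we therefore have
$$\sum_{i\in\mathcal I}(W^s)_{ji}\le\binom sD(2\mu)^D\le\Big(\frac{2e\mu s}{D}\Big)^D\le e^{-D}\le\frac{\epsilon^3}{6D}.$$
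Since $(1-\alpha)\sum_s\alpha^s=1$, condition (C2) follows. Lemma 7 gives $\mathcal T=\Omega(\epsilon^{-2}\tau/\log(1/\epsilon))$, which completes (b). ∎

### E. Proof of Theorem 4

*Lower bounds.* In Lemma 7, delete the scalar states and add (A.8) directly to the cost of the corresponding agent. The objective (A.9) and the progress argument are unchanged. The new cost satisfies $\|\nabla_x\Phi\|\le184\sqrt c\le L$.

*Upper bounds.* Keep the pulses and the decision update of Algorithm 1. Observe $\mathcal B_k$ only at time $t_k$, and take $N_{\rm mb}=\lceil(1+\sigma^2)\epsilon^{-2}\rceil$. By (A.5), $g=\sum_{s\ge0}g^{(s)}$, where
$$g^{(0)}=p+B^\top Z_2q,\qquad g^{(s)}=B^\top(Z_1+Z_2C^\top)^sZ_2q\quad(s\ge1).$$
From one stored observation, the agents can compute one further term during each hold. They use
$$\hat g_k=\sum_{s=0}^k\big(\text{average of }g^{(s)}\text{ over }\mathcal B_{k-s}\big).$$

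Since $\|q\|\le L$, the map $g^{(s)}$ is $K(s+1)\theta^s$-Lipschitz in $(x,u)$, and $\|g^{(s)}\|\le K\theta^s$ for $s\ge1$. In particular, its steady-state variance is at most $K(1+\sigma^2)\theta^{2s}$ for every $s\ge0$.

Each batch is independent of the decisions made before it is observed. Let $e_k$ refer to an independent individual, as in Appendix B. Minkowski's inequality gives
$$\|\mathcal E_k\|_{L^2}\le K(\epsilon+\theta^k)+K\sum_{s=0}^k(s+1)\theta^s\Big(\|e_{k-s}\|_{L^2}+\sum_{l=k-s+1}^k\|\delta_l\|_{L^2}\Big).$$
We have $\sum_k\theta^{2k}\le KJ\epsilon^2$, because $J\epsilon^2\ge\Delta$. Young's inequality and Theorem 1 therefore yield (A.7). The descent argument, the running time, and the polynomials of Appendix C apply without change. ∎
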